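# Generic order-containment for convex objectives, with sharp moduli of stability of efficient points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a convex mapping into a normed space ordered by an arbitrary closed convex pointed cone, and let $f$ be order-Lipschitz with respect to a positive vector $\ell$. We minimize $f(x)-\langle v,x\rangle\ell$ over a compact set. The order-containment property then holds for all $v$ outside countably many Lipschitz hypersurfaces. For $d$ variables and almost every $v$, the efficient points are upper order-continuous with modulus $\mu$, under all perturbations that are order-Lipschitz with respect to $\ell$, whenever $\int_0^1\mu(t)^{-d-1}dt<\infty$. The modulus $t^\alpha$, $0<\alpha<1/(d+1)$, fails only for $v$ in a set of Hausdorff dimension at most $d-1+d\alpha/(1-\alpha)$. For $d\ge2$, the integral condition and the dimension bound are optimal in every infinite-dimensional Banach lattice.

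**Keywords:** vector optimization, stability, order-containment, cones with empty interior, generic properties.

## 1. Introduction

The growth conditions behind scalar stability theory are known to be typical. If a continuous function is minimized over a compact subset of $\mathbb R^d$, the theorem of Alexandrov (1939), applied to the conjugate function, gives quadratic growth after almost every linear perturbation. Uniqueness of the minimizer fails only on countably many Lipschitz hypersurfaces (Zajíček, 1979). See also Drusvyatskiy and Lewis (2011).

In vector optimization, growth is expressed by the containment property and its rate (Bednarczuk, 2002). Bednarczuk (2003) adapted these notions to cones with empty interior, such as the positive cone of $L^p$, by measuring perturbations with an order interval $[-\ell,\ell]$. Under a weak compactness assumption, she showed that a linear rate of order-containment makes the efficient points upper order-Lipschitz. This leaves two questions. Does a typical problem with infinitely many criteria have the order-containment property at all? If so, at what rate?

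We answer both for convex order-Lipschitz objectives $f$ on compact, possibly nonconvex, feasible sets $X$. "Typical" refers to the tilts $f(x)-\langle v,x\rangle\ell$, which subtract the same linear function from all criteria.

1. Order-containment holds for all $v$ outside countably many Lipschitz hypersurfaces (Theorem 3.1).
2. Let $X\subset\mathbb R^d$ and $\int_0^1\mu(t)^{-d-1}dt<\infty$. For almost every $v$, the rate is eventually at least $\mu^{-1}$ and the efficient points are upper order-continuous with modulus $\mu$. The corresponding lower estimate holds when the perturbed sets have the domination property. For $\mu(t)=t^\alpha$ we bound the dimension of the exceptional set (Theorems 3.3, 4.1).
3. These statements are optimal when the objectives take values in an infinite-dimensional Banach lattice. For $d\ge2$ the integral condition is necessary and the dimension bound is attained (Theorem 5.1). On a closed bounded convex subset $X$ of a Banach space, generic containment fails for some objective unless $X$ is compact, and generic Hölder continuity fails for some objective unless $X$ is finite-dimensional (Theorem 5.2).

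The closest generic results known to us are of three kinds. Yu (1992) proved qualitative stability of weakly efficient solutions, in the sense of Baire category in a space of problems. Vector variational principles and generic well-posedness concern one efficient point at a time (Finet, Quarta and Troestler, 2003; Rocca, 2021). Hamada et al. (2020) describe Pareto sets of finitely many smooth strongly convex criteria under generic linear perturbations. On the quantitative side, Bianchi et al. (2012) study condition numbers under tilts, and Liu, Ng and Yang (2009) and Han (2026) characterize error bounds. None of these works gives a generic rate for the whole efficient set.

The covering in the proof of Theorem 3.2 adapts the cap covering method of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). The passage from a cone condition to Lipschitz hypersurfaces is classical; compare Zajíček (1979).

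In what follows $E$, $U$ and $Y$ are real normed spaces, and $Y$ is ordered by a closed convex pointed cone $\mathcal K$. The cone need not be normal or have a base or interior points. We fix $\ell\in\mathcal K\setminus\{0\}$ and write $I=[-\ell,\ell]$. The set of minimal elements of $A\subset Y$ is $\mathrm{Eff}(A)$. The set $A$ has the *domination property* if $A\subset\mathrm{Eff}(A)+\mathcal K$; all weakly compact sets have it. A *Lipschitz hypersurface* in $E^*$ is a set $\{h+\phi(h)w\mid h\in F\}$, where $F$ is a closed subspace of codimension one, $w\notin F$, and $\phi:F\to\mathbb R$ is Lipschitz.

A *modulus* is an increasing homeomorphism $\mu$ of $[0,\infty)$, and $\psi$ always denotes its inverse. Since $\psi(r)$ is the length of $\{t\mid\mu(t)\le r\}$, for every $k\ge0$

$$\int_0^1\frac{dt}{\mu(t)^{k+1}}<\infty\quad\Longleftrightarrow\quad\sum_{n\ge0}2^{n(k+1)}\psi(2^{-n})<\infty.\tag{1}$$

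## 2. Order-Lipschitz objectives and their tilts

**Definition 2.1** Let $X\subset E$ be nonempty and bounded. A mapping $f:\mathrm{co}X\to Y$ is *admissible* if it is convex with respect to $\mathcal K$ and, for some $L>0$,

$$f(x)-f(y)\in L\|x-y\|\,I\qquad(x,y\in\mathrm{co}X).$$

For $v\in E^*$ we put $f_v(x)=f(x)-\langle v,x\rangle\ell$ and $A_v=f_v(X)$.

The displayed condition is order-Lipschitz continuity in the sense of Papageorgiou (1983).

**Definition 2.2** Sets $A,B\subset Y$ are *$\eta$-close* if $A\subset B+\eta I$ and $B\subset A+\eta I$. A *perturbation* of $A$ is a mapping $\Gamma:U\rightrightarrows Y$ with $\Gamma(u_0)=A$ such that, for some $c>0$, $\Gamma(u)$ is $c\|u-u_0\|$-close to $A$ for all $u$ near $u_0$. We write $\mathcal M(u)=\mathrm{Eff}(\Gamma(u))$. The set $A$ is *$\mu$-stable* if for every perturbation there is $C>0$ with

$$\mathcal M(u)\subset\mathcal M(u_0)+C\mu(\|u-u_0\|)\,I\quad\text{for $u$ near $u_0$}.$$

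In the terminology of Bednarczuk (2003), a perturbation is locally upper and locally lower order-Lipschitz at $u_0$ with constant $c\ell$.

**Example 2.1** Consider objectives $f(u,\cdot)$ on compact sets $X(u)$ whose Hausdorff distance from $X(u_0)$ is $O(\|u-u_0\|)$. Suppose that

$$f(u,x)-f(u_0,y)\in(\|u-u_0\|+\|x-y\|)I.$$

Then, for every $v$, the tilted images $\{f(u,x)-\langle v,x\rangle\ell\mid x\in X(u)\}$ form a perturbation. Our results require convexity of $f(u_0,\cdot)$ only.

The *rate of order-containment* of $A$ (Bednarczuk, 2003, Definition 3.2) is

$$\delta_A(R)=\inf\{\nu(a)\mid a\in A\setminus(\mathrm{Eff}(A)+RI)\},\qquad \nu(a)=\sup\{t\ge0\mid a-t\ell\in\mathrm{Eff}(A)+\mathcal K\},$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The *order-containment property* $\ell$-(OCP) means that $\delta_A(R)>0$ for all $R>0$. We abbreviate $\delta_{A_v}$ to $\delta_v$.

Until the end of Section 4, $X$ is compact and $f$ is admissible, unless stated otherwise.

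On the linear space $Y_\ell=\bigcup_{t>0}tI$ we use the functional of Gerth and Weidner (1990),

$$\varphi(a)=\min\{t\in\mathbb R\mid a\le t\ell\}.$$

The minimum exists because $\mathcal K$ is closed and pointed. The functional is sublinear, and $\varphi(a+t\ell)=\varphi(a)+t$. For $x,y\in X$ put

$$\rho_v(x,y)=\varphi(f_v(y)-f_v(x))=\rho_0(x,y)-\langle v,y-x\rangle,$$

$$\omega(x,y)=\rho_v(x,y)+\rho_v(y,x),\qquad D(x,v)=\max_{y\in X}\,(-\rho_v(x,y)).$$

The function $\rho_v$ is affine in $v$, satisfies the triangle inequality, and obeys $|\rho_v(x,y)|\le(L+\|v\|)\|x-y\|$. Hence $\omega$ is a pseudometric independent of $v$, with $\omega(x,y)\le2L\|x-y\|$. It measures the distance between $f(x)$ and $f(y)$ modulo $\mathbb R\ell$.

The gap function $D$ is nonnegative, continuous, and convex in $v$. The triangle inequality gives

$$D(x',v)\le D(x,v)+\rho_v(x,x').\tag{2}$$

The sets $\{y\mid\rho_v(x,y)\le0\}$ are compact, so $A_v$ has the domination property by Zorn's lemma. Consequently $\nu(f_v(x))=D(x,v)$.

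Convexity enters the positive results only through the next proposition.

**Proposition 2.1** *For all $x,y\in X$ there is $q\in E^*$ with $\|q\|\le L$, $D(x,q)=0$ and $\rho_q(x,y)\ge\omega(x,y)$.*

*Proof.* By the Hahn–Banach theorem there is a linear functional $\lambda\le\varphi$ on $Y_\ell$ that agrees with $\varphi$ at $f(x)-f(y)$. It is nonnegative on $\mathcal K\cap Y_\ell$. Therefore $h=\lambda(f(\cdot)-f(x))$ is convex and $L$-Lipschitz on $\mathrm{co}X$. Infimal convolution with $L\|\cdot\|$ extends $h$ to $E$ with the same properties. Let $q$ be a subgradient of the extension at $x$. Then $\|q\|\le L$ and

$$\langle q,x'-x\rangle\le h(x')\le\rho_0(x,x')\qquad(x'\in X),$$

so $D(x,q)=0$. Moreover $\langle q,y-x\rangle\le h(y)=-\rho_0(y,x)$, which is the last assertion. ■

**Definition 2.3** A tilt $v$ is *$(\varepsilon,R)$-regular* if for every $x\in X$ with $D(x,v)\le\varepsilon$ there is $x^\sharp\in X$ such that

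$$y\in X,\quad\rho_v(x^\sharp,y)\le\varepsilon\quad\Longrightarrow\quad\omega(x,y)\le R.$$

Regularity persists when $\varepsilon$ decreases or $R$ increases.

**Proposition 2.2** *Let $v$ be $(\varepsilon,R)$-regular.*

*(i) $\delta_v(R+\varepsilon)\ge\varepsilon$.*

*(ii) If $B$ and $B'$ are $\varepsilon/2$-close to $A_v$ and $B'$ has the domination property, then $\mathrm{Eff}(B)\subset\mathrm{Eff}(B')+(R+2\varepsilon)I$.*

*Proof.* Suppose that $D(x,v)\le\varepsilon$, $D(y,v)\le\varepsilon$ and $\omega(x,y)\le R$. Then $\rho_v(x,y)$ and $\rho_v(y,x)$ are at least $-\varepsilon$ and have sum at most $R$. Hence

$$f_v(x)-f_v(y)\in(R+\varepsilon)I.\tag{3}$$

(i) If $D(x,v)\le\varepsilon$, take an efficient point $f_v(y)\le f_v(x^\sharp)$. Then $D(y,v)=0$ and $\omega(x,y)\le R$, so (3) applies.

(ii) Let $b\in\mathrm{Eff}(B)$, and choose $x$ with $b-f_v(x)\in\frac\varepsilon2I$. If $t=D(x,v)>\varepsilon$, then $A_v$ contains a point below $f_v(x)-t\ell$. Thus $B$ contains a point below $b-(t-\varepsilon)\ell$, which is impossible. So $D(x,v)\le\varepsilon$.

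Choose $b'\in\mathrm{Eff}(B')$ with $b'\le f_v(x^\sharp)+\frac\varepsilon2\ell$, and $y$ with $b'-f_v(y)\in\frac\varepsilon2I$. The same argument gives $D(y,v)\le\varepsilon$. Also $\rho_v(x^\sharp,y)\le\varepsilon$, so $\omega(x,y)\le R$. By (3), $b-b'\in(R+2\varepsilon)I$. ■

## 3. Generic order-containment property and its rate

The proofs in this section share one idea. If $D(x,v)$ is small, then moving $v$ slightly towards a suitable average of the subgradients from Proposition 2.1 prevents $f_v(x)$ from being dominated by distant values. The same average serves many points $x$, and this confines the bad tilts to thin shells.

**Theorem 3.1** *There is a countable union of Lipschitz hypersurfaces in $E^*$ such that every $v$ outside it has the following property: for each $R>0$ there is $\varepsilon>0$ for which $v$ is $(\varepsilon,R)$-regular. In particular, $A_v$ has $\ell$-(OCP).*

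*Proof.* Put $|v|_X=\sup_{x,y\in X}\langle v,x-y\rangle$. The space $E^*$ is separable in this seminorm, because $C(X\times X)$ is separable.

Fix $x\in X$ and a dense sequence $(y_i)_{i\ge1}$ in $X$. Take $q_i$ from Proposition 2.1 for the pair $x,y_i$, and put $p=\sum2^{-i}q_i$. If $\rho_p(x,y)\le0$, then all the nonnegative numbers $\rho_{q_i}(x,y)$ vanish. Hence

$$\omega(x,y_i)\le\rho_{q_i}(x,y_i)\le2L\|y-y_i\|\quad\text{for all }i,$$

and so $\omega(x,y)=0$.

Fix $R>0$. Call $x'$ *strict for $v$* if $\rho_v(x',y)\le0$ implies $\omega(x',y)<R$. By the preceding paragraph and compactness, there are $\kappa>0$ and an open neighbourhood $O$ of $x$ in $X$, of $\omega$-diameter at most $R$, such that every $x'\in O$ is strict for every $p'$ with $|p'-p|_X<3\kappa$.

Let $B_O$ be the set of $v$ for which $O$ contains a zero of $D(\cdot,v)$ but no point strict for $v$. If $D(x',v)=0$ and $0<t\le1$, then $\rho_{(1-t)v+tp'}(x',y)\le0$ forces $\rho_{p'}(x',y)\le0$. Therefore

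$$v\in B_O,\quad|p'-p|_X<3\kappa,\quad0<t\le1\quad\Longrightarrow\quad(1-t)v+tp'\notin B_O.\tag{4}$$

Split $B_O$ into countably many pieces of $|\cdot|_X$-diameter less than $\kappa$. Take a piece $P$ and $v_0\in P$, and put $w=p-v_0$. By (4), $|w|_X\ge3\kappa$. Let $F$ be a closed complement of $\mathbb Rw$.

Suppose that $v,v'\in P$ and $v'-v=h+tw$, with $h\in F$ and $|h|_X<\kappa t$. Then $\kappa>|v'-v|_X\ge2\kappa t$, so $t<1$. Moreover $v'=(1-t)v+tp'$ with $p'=v+w+h/t$, and $|p'-p|_X<2\kappa$. This contradicts (4). By symmetry, every difference $h+tw$ of points of $P$ satisfies

$$|t|\le|h|_X/\kappa\le\|h\|\,\mathrm{diam}X/\kappa.$$

Real Lipschitz functions extend from subsets, so $P$ lies in a Lipschitz hypersurface.

For each $R=1/n$, cover $X$ by finitely many such sets $O$, and let $v$ avoid all the resulting sets $B_O$. Fix $n$. Each $O$ that meets $\{D(\cdot,v)=0\}$ contains a strict point $x_O^\sharp$. By compactness, for small $\varepsilon$ these sets $O$ cover $\{D(\cdot,v)\le\varepsilon\}$, and $\rho_v(x_O^\sharp,y)\le\varepsilon$ still implies $\omega(x_O^\sharp,y)<R$. Thus $v$ is $(\varepsilon,2R)$-regular. Proposition 2.2(i) gives $\ell$-(OCP). ■

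For the rest of this section $E=\mathbb R^d$ with the Euclidean norm, and $V$ is the closed ball about $0$ of some radius $L_1\ge L$. Put

$$H=2d+2,\qquad M=H(3H+1).$$

For a fixed $r>0$ let

$$S(x)=\{v\in V\mid D(x,v)\le r\}.$$

The function $D(x,\cdot)$ is Lipschitz with constant $\mathrm{diam}X$ and vanishes somewhere in $V$. Hence $S(x)$ is a convex body whose volume has a positive lower bound independent of $x$. Its *core* $S_0(x)$ is its image under the homothety of ratio $1/2$ about its centroid.

**Proposition 3.1** *(i) If $p\in S_0(x)$ and $y\in X$, then $\omega(x,y)+r\le H(\rho_p(x,y)+r)$.*

*(ii) If $\omega(x,x')\le r$ and $S_0(x)\cap S_0(x')\ne\emptyset$, then for all $v\in S(x)$*

$$\rho_v(x,x')+r\le3Hr\quad\text{and}\quad D(x',v)\le3Hr.$$

*Proof.* A convex body $S\subset\mathbb R^d$ with centroid $0$ satisfies $-S\subset dS$ (see Schneider, 2014). So for $p\in\frac12S$ and $q\in S$,

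$$\frac{Hp-q}{H-1}\in\frac{d+1}{2d+1}S+\frac d{2d+1}S=S.$$

It follows that an affine function which is nonnegative on $S$ is at most $H$ times as large at $q$ as at $p$. The function $v\mapsto\rho_v(x,y)+r$ is affine and nonnegative on $S(x)$. Hence

$$\rho_q(x,y)+r\le H(\rho_p(x,y)+r)\qquad(q\in S(x),\ p\in S_0(x)).\tag{5}$$

Taking $q$ from Proposition 2.1 proves (i).

For (ii), let $p$ lie in both cores. Then $\rho_p(x,x')=\omega(x,x')-\rho_p(x',x)\le2r$. Now (5) gives the first inequality, and (2) gives the second. ■

Let $N(r)$ be the least number of sets of $\omega$-diameter at most $r$ that cover $X$. Always $N(r)=O(r^{-d})$ as $r\to0$.

**Theorem 3.2** *For all $\varepsilon,r>0$, the set of $v\in V$ that are not $(\varepsilon,Mr)$-regular has outer measure at most*

$$3d\,(6H)^d\;\frac\varepsilon r\,N(r)\,\mathrm{vol}\,V.$$

*Proof.* We may assume $t=3\varepsilon/r<1$. Cover $X$ by $N(r)$ sets of $\omega$-diameter at most $r$, and fix one of them, $Q$.

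Choose a maximal family of points $x_j\in Q$ with pairwise disjoint cores. It is finite, since the volumes of the cores are bounded below. The sets

$$Q_j=\{x\in Q\mid S_0(x)\cap S_0(x_j)\ne\emptyset\}$$

cover $Q$. Let $p_j$ be the centroid of $S(x_j)$, and let $T_j=\{v\in V\mid D(x_j,v)\le3Hr\}$. By Proposition 3.1(ii), $S(x)\subset T_j$ for all $x\in Q_j$.

The homothety of ratio $1/(3H)$ about a zero of $D(x_j,\cdot)$ in $V$ maps $T_j$ into $S(x_j)$. Hence

$$\sum_j\mathrm{vol}\,T_j\le(6H)^d\sum_j\mathrm{vol}\,S_0(x_j)\le(6H)^d\,\mathrm{vol}\,V.\tag{6}$$

We claim that

$$x\in Q_j,\quad\rho_{p_j}(x,y)\le r\quad\Longrightarrow\quad\omega(x',y)\le Mr\ \text{ for all }x'\in Q.\tag{7}$$

Indeed, Proposition 3.1(ii) for the pair $x_j,x$ gives $\rho_{p_j}(x_j,x)+r\le3Hr$. Thus $\rho_{p_j}(x_j,y)+r\le(3H+1)r$. By Proposition 3.1(i), $\omega(x_j,y)+r\le Mr$, and (7) follows.

Define the open sets

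$$\Omega_j=\{v\in\mathrm{int}\,V\mid D(x,v)<2\varepsilon\text{ for some }x\in Q_j\},$$

$$\Sigma_j=\bigcup_{0\le s<1}\big((1-s)\Omega_j+sp_j\big),\qquad\Sigma_j'=\bigcup_{t\le s<1}\big((1-s)\Omega_j+sp_j\big).$$

We have $\Sigma_j'\subset\Sigma_j\subset T_j$ and $\Sigma_j'=(1-t)\Sigma_j+tp_j$. Therefore

$$\mathrm{vol}(\Sigma_j\setminus\Sigma_j')=(1-(1-t)^d)\,\mathrm{vol}\,\Sigma_j\le d\,t\,\mathrm{vol}\,T_j.$$

By (6), the total volume of these shells, over all $j$ and all $Q$, does not exceed the asserted bound.

It remains to show that any $w\in\mathrm{int}\,V$ outside the shells is regular. Let $D(x,w)\le\varepsilon$, with $x\in Q_j$ for some $Q$ and $j$. Then $w\in\Sigma_j$, and hence $w\in\Sigma_j'$. So $w=(1-s)v+sp_j$, where $s\ge t$ and $D(x^\sharp,v)<2\varepsilon$ for some $x^\sharp\in Q_j$. If $\rho_w(x^\sharp,y)\le\varepsilon$, then

$$s\rho_{p_j}(x^\sharp,y)=\rho_w(x^\sharp,y)-(1-s)\rho_v(x^\sharp,y)\le3\varepsilon\le sr.$$

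By (7), $\omega(x,y)\le Mr$. ■

Call $v$ *$\mu$-regular* if, for every $\Lambda>0$, it is $(\Lambda\psi(R),R/2)$-regular for all sufficiently small $R$.

**Theorem 3.3** *(i) Suppose that $N(r)=O(r^{-k})$ for some $k\ge0$, as is always the case with $k=d$. If $\int_0^1\mu(t)^{-k-1}dt<\infty$, then almost every $v\in\mathbb R^d$ is $\mu$-regular.*

*(ii) If $\mu(t)=t^\alpha$ with $0<\alpha<1/(d+1)$, the tilts that are not $\mu$-regular form a set of Hausdorff dimension at most $d-1+d\alpha/(1-\alpha)$.*

*In both cases, every $\mu$-regular $v$ satisfies $\delta_v(R)/\psi(R)\to\infty$ as $R\to0$.*

*Proof.* Fix $V$ and $\Lambda$; countably many choices suffice. Put $\varepsilon_n=\Lambda\psi(2^{-n})$ and $r_n=2^{-n-2}/M$. Let $F_n$ be the set of $v\in V$ that are not $(\varepsilon_n,Mr_n)$-regular. Every $v\in V\setminus F_n$ is $(\Lambda\psi(R),R/2)$-regular for $2^{-n-1}\le R\le2^{-n}$. So it is enough to estimate $\limsup F_n$.

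(i) By Theorem 3.2, $F_n$ has outer measure $O(2^{n(k+1)}\psi(2^{-n}))$. Apply (1) and the Borel–Cantelli lemma.

(ii) Write $\varepsilon=\varepsilon_n$, $r=r_n$ and $t=2\varepsilon/r$, with $n$ so large that $t<1$. Cover $X$ by $O(r^{-d})$ subsets $Q$ of Euclidean diameter at most $r/(2L+2L_1)$. Then $|\rho_v|\le r/2$ on $Q\times Q$ for all $v\in V$.

Fix $Q$ and $x_Q\in Q$. Let $B_Q$ be the set of $v\in V$ for which the condition of $(\varepsilon,Mr)$-regularity fails at some $x\in Q$. By (2), $B_Q\subset S(x_Q)$. We claim that

$$v\in B_Q,\quad p\in S_0(x_Q),\quad t\le s\le1\quad\Longrightarrow\quad w=(1-s)v+sp\notin B_Q.\tag{8}$$

Take $x\in Q$ with $D(x,v)\le\varepsilon$. If $\rho_w(x,y)\le\varepsilon$, then $\rho_p(x,y)\le2\varepsilon/s\le r$, so $\rho_p(x_Q,y)\le3r/2$. Proposition 3.1(i) gives $\omega(x_Q,y)+r\le Mr$. Thus, for the tilt $w$, the point $x$ serves as $x^\sharp$ for every point of $Q$. This proves (8).

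Move the origin of the tilt space to the centroid of $S(x_Q)$. Let $\|\cdot\|_Q$ be the norm with unit ball $S_0(x_Q)\cap(-S_0(x_Q))$. Then $0<\|v\|_Q\le2d$ on $B_Q$.

Suppose that the normalizations of $v,v'\in B_Q$ differ by at most $t/(2d)$ in this norm, and write $\|v'\|_Q=(1-s)\|v\|_Q$ with $s\ge0$. Then $\|v'-(1-s)v\|_Q\le t$. By (8), $s<t$, and so $\|v'-v\|_Q\le3dt$.

By comparison of volumes, the unit sphere of any $d$-dimensional norm is covered by $O(t^{1-d})$ sets of diameter $t/(2d)$, with a constant depending only on $d$. Also, the Euclidean norm is at most $2L_1\|\cdot\|_Q$. Hence $F_n$ is covered by $O(r^{-d}t^{1-d})$ sets of Euclidean diameter $O(t)$.

Since $t$ is a constant multiple of $r^{1/\alpha-1}$, the numbers $r^{-d}t^{1-d+\sigma}$ are summable over $n$ whenever $\sigma>d-1+d\alpha/(1-\alpha)$. For such $\sigma$, the set $\limsup F_n$ has $\sigma$-dimensional measure zero.

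Finally, $\psi(R)=o(R)$ in both cases, by (1). For a $\mu$-regular $v$, any $\Lambda$ and small $R$, Proposition 2.2(i) gives

$$\delta_v(R)\ge\delta_v(R/2+\Lambda\psi(R))\ge\Lambda\psi(R).\qquad■$$

## 4. Order-Hölder continuity of efficient points

For a perturbation $\Gamma$ of $A_v$ consider the inclusions

$$\mathcal M(u)\subset\mathcal M(u_0)+RI,\tag{9}$$

$$\mathcal M(u_0)\subset\mathcal M(u)+RI\quad\text{whenever $\Gamma(u)$ has the domination property}.\tag{10}$$

**Theorem 4.1** *Let $X\subset E$ be compact and $f$ admissible. The exceptional sets below do not depend on the perturbation.*

*(i) For $v$ outside countably many Lipschitz hypersurfaces, every perturbation of $A_v$ and every $R>0$ satisfy (9) and (10) for $u$ near $u_0$.*

*(ii) Let $E=\mathbb R^d$ and $\int_0^1\mu(t)^{-d-1}dt<\infty$. For almost every $v$, every perturbation of $A_v$ satisfies (9) and (10) with $R=\mu(\|u-u_0\|)$ for $u$ near $u_0$. In particular, $A_v$ is $\mu$-stable. If $N(r)=O(r^{-k})$ with $k\ge0$, then $d$ may be replaced by $k$ in the integral.*

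*(iii) For $\mu(t)=t^\alpha$, $0<\alpha<1/(d+1)$, the exceptional set in (ii) has Hausdorff dimension at most $d-1+d\alpha/(1-\alpha)$.*

*Proof.* We apply Proposition 2.2(ii) to the pairs $(\Gamma(u),A_v)$ and $(A_v,\Gamma(u))$. Assertion (i) then follows from Theorem 3.1.

For (ii) and (iii), Theorem 3.3 allows us to assume that $v$ is $\mu$-regular. Put $R=\mu(\|u-u_0\|)$ and $\varepsilon=2c\psi(R)$, with $c$ from Definition 2.2. For $u\neq u_0$ near $u_0$, the set $\Gamma(u)$ is $\varepsilon/2$-close to $A_v$, the tilt $v$ is $(\varepsilon,R/2)$-regular, and $R/2+2\varepsilon\le R$. ■

The exponent is governed by $N(r)$ and not by the number of tilt parameters. This lets us weaken convexity without changing the modulus.

**Corollary 4.1** *Let $X\subset\mathbb R^d$ be compact, let $f+\beta\|\cdot\|^2\ell$ be admissible for some $\beta\ge0$, and let $\int_0^1\mu(t)^{-d-1}dt<\infty$. For almost every $(v,b)\in\mathbb R^{d+1}$, the conclusion of Theorem 4.1(ii) holds for the set $\{f(x)-(\langle v,x\rangle+b\|x\|^2)\ell\mid x\in X\}$.*

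*Proof.* The mapping $(x,t)\mapsto f(x)+\beta(\|x\|^2-t)\ell$ is admissible for the compact set $\{(x,\|x\|^2)\mid x\in X\}\subset\mathbb R^{d+1}$. For this set $N(r)=O(r^{-d})$, so Theorem 4.1(ii) applies with $k=d$. ■

Without convexity, linear tilts alone are not enough.

**Example 4.1** Let $X=\{-1,1\}\cup[-\frac12,\frac12]$, $\mathcal K=\mathbb R_+^2$ and $\ell=(1,1)$. Let $f$ be smooth, with $f(1)=(0,-10)$, $f(-1)=(-10,0)$, and $f(x)=(x^2-x,x^2+x)$ for $|x|\le\frac12$.

Take $|v|,|x|\le\frac12$. The first coordinate of $f_v(1)-f_v(x)$ is $(x-v)(1-x)$, and the second coordinate of $f_v(-1)-f_v(x)$ is $(v-x)(1+x)$. The other two coordinates are below $-8$. Hence only $f_v(\pm1)$ are efficient.

The point $x=v$ minimizes $x^2-2vx$, which on $[-\frac12,\frac12]$ is a convex combination of the two tilted criteria. Also $\rho_v(v,\pm1)=0$. Thus $D(v,v)=0$, and $\ell$-(OCP) fails for every $|v|\le\frac12$.

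## 5. Sharpness of the results

In this section $Y$ is an infinite-dimensional Banach lattice. It contains pairwise disjoint vectors $\ell_j>0$, $j\ge1$, with $\sum\|\ell_j\|<\infty$. We take $\ell=\sum\ell_j$.

A sequence of convex functions $g_j$ on a convex set $X$, uniformly bounded and uniformly Lipschitz, defines an admissible mapping $f=\sum g_j\ell_j$. We call the $g_j$ its *criteria*. By disjointness, $f_v(y)\le f_v(x)+t\ell$ if and only if $(g_j-v)(y)\le(g_j-v)(x)+t$ for all $j$.

Call $x\in X$ an *$(\varepsilon,R)$-witness* for $v$ if $x$ minimizes some $g_j-v$ on $X$ up to $\varepsilon$, while $f_v(x)\notin\mathrm{Eff}(A_v)+RI$.

**Proposition 5.1** *Suppose that $v$ has $(\varepsilon_n,R_n)$-witnesses, with $\varepsilon_n$ strictly decreasing to $0$. Then $\delta_v(R_n)\le\varepsilon_n$. Moreover, there is a perturbation $\Gamma:\mathbb R\rightrightarrows Y$ of $A_v$ at $u_0=0$, whose values are images of $X$ under admissible mappings, such that $\mathcal M(\varepsilon_n)\not\subset\mathcal M(0)+R_nI$ for all $n$.*

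*Proof.* Let $x$ be the $n$-th witness and $G=g_j-v$ the corresponding tilted criterion. Then $\nu(f_v(x))\le\varepsilon_n$, which gives the first assertion.

Replace $G$ by

$$\max\{G,\ G(x)+\varepsilon_n\|\cdot-x\|/\mathrm{diam}X\}.$$

This convex function differs from $G$ by at most $2\varepsilon_n$, agrees with it at $x$, and has $x$ as its unique minimizer. Let $\Gamma(\varepsilon_n)$ be the image of $X$ under the modified objective. It is $2\varepsilon_n$-close to $A_v$ and has $f_v(x)$ as an efficient point. Put $\Gamma(u)=A_v$ for all other $u$. ■

**Remark 1** The same modification, applied to any $x\in X$ and a large index $j$, changes $f$ by $O(\|\ell_j\|)$ in norm. For these objectives, every feasible value thus becomes efficient after a convex perturbation of arbitrarily small norm. So the order intervals in Definition 2.2 cannot be replaced by balls.

**Theorem 5.1** *Let $d\ge2$, $X=[0,1]^d$, and $\mathcal O=\{(a,w)\in\mathbb R\times\mathbb R^{d-1}\mid0<a<\frac12,\ \sum|w_i|<1\}$.*

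*(i) If $\int_0^1\mu(t)^{-d-1}dt=\infty$, there is an admissible $f$ such that, for almost every $v\in\mathcal O$, the set $A_v$ is not $\mu$-stable and $\liminf_{R\to0}\delta_v(R)/\psi(R)=0$.*

*(ii) There is an admissible $f$ such that, for every $0<\alpha<1/(d+1)$, the set of $v$ for which $A_v$ is not $t^\alpha$-stable has Hausdorff dimension exactly $d-1+d\alpha/(1-\alpha)$.*

*Proof.* Write $x=(s,z)$ with $z\in[0,1]^{d-1}$, and use the maximum norm.

*Step 1: the criteria.* For $n\ge5$ put $r_n=2^{-n}$. A *centre of level $n$* is the centre of a dyadic cube of side $r_n$ in $[0,1]^{d-1}$. Call it *free* if its distance from every centre of level $k$, $5\le k<n$, is at least $2r_k^2$.

The first coordinates of centres of levels $n$ and $k<n$ differ by a nonzero multiple of $r_n/2$. So level $k$ excludes centres with at most $2^k\cdot8r_k^2/r_n=8r_k/r_n$ of the $1/r_n$ possible first coordinates. Since $\sum_{k\ge5}8r_k=\frac12$, the number $P_n$ of free centres of level $n$ is at least $\frac12r_n^{1-d}$.

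Assign to each free centre $\zeta$ of level $n$ a phase $\xi_\zeta\in[0,r_n)$, to be chosen later. With $r=r_n$, and for each $b\in(\xi_\zeta+r\mathbb Z)\cap[0,1]$, take the criterion

$$g_{\zeta,b}(s,z)=\int_0^s\min\{t,b\}\,dt+\|z-\zeta\|+\big(\|z-\zeta\|+r(s-b-r)\big)^++(s-b-r)^+.$$

Add the linear criteria $s$, $2s$ and $s+z_i$, $1\le i<d$. All these functions are convex, uniformly bounded and uniformly Lipschitz.

Let $v=(a,w)\in\mathcal O$. As a function of $s$, $(g_{\zeta,b}-v)(s,z)$ is nondecreasing

- (a) for $s\ge b+r$, in all cases;
- (b) for $s\ge a$, if $b\ge a$ or $\|z-\zeta\|\ge r^2$.

Indeed, the right derivative of $g_{\zeta,b}$ in $s$ is always at least $\min\{s,b\}$, and it is at least $1$ for $s\ge b+r$. In the remaining case, $b<a\le s<b+r$ and $\|z-\zeta\|\ge r^2$, it equals $b+r>a$.

*Step 2: witnesses.* Let $g_{\zeta,b}$ have level $n$, and let $r=r_n$ and $0<\eta\le r/4$. We claim that

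$$b-\eta\le a\le b\quad\Longrightarrow\quad x^*=(b+r,\zeta)\text{ is a }(2\eta r,\ r/8)\text{-witness for }v.\tag{11}$$

We have

$$(g_{\zeta,b}-v)(s,z)\ge\int_0^s(\min\{t,b\}-a)\,dt-\langle w,\zeta\rangle,$$

with equality at $x^*$. The integral is least at $s=a$. So $x^*$ minimizes this function up to $\eta(r+\eta)\le2\eta r$.

Suppose that $f_v(s,z)\in f_v(x^*)+\frac r8I$. Differences of the linear criteria give $\|(s,z)-x^*\|\le r/4$, and in particular $s\ge a+3r/4$. We check that, at this $z$, every $g_{\zeta',b'}-v$ is nondecreasing on $[a+r/2,1]$. By (b), we may assume $b'<a$. Let $k$ be the level of $\zeta'$.

- If $k>n$, then $b'+r_k\le a+r/2$, and (a) applies.
- If $\zeta'=\zeta$, then $b'+r\le b\le a+r/4$, and (a) applies.
- If $k=n$ and $\zeta'\ne\zeta$, then $\|z-\zeta'\|\ge3r/4\ge r^2$, and (b) applies.
- If $k<n$, then $\|\zeta-\zeta'\|\ge\max\{r/2,2r_k^2\}$. Hence $\|z-\zeta'\|\ge r_k^2$, and (b) applies.

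The tilted linear criteria are strictly increasing in $s$. So $f_v(a+r/2,z)$ lies below $f_v(s,z)$ and differs from it. Thus $f_v(s,z)$ is not efficient, which proves (11).

*Step 3: proof of (i).* For a nondecreasing sequence $C_n\ge1$ put

$$\varepsilon_n=\psi(r_n/C_n)/C_n,\qquad\theta_n=\min\{\tfrac14,\ \tfrac12\varepsilon_nr_n^{-d-1}\}.$$

By (1), $\sum\theta_n=\infty$ whenever $C_n$ is constant. Keeping $C_n$ constant on long enough blocks, we obtain $C_n\to\infty$ with $\sum\theta_n=\infty$. Put $\eta_n=\theta_nr_n^d$.

Choose the phases independently and uniformly at random, and fix $a\in(0,\frac12)$. For a free centre $\zeta$ of level $n$, the probability that $\xi_\zeta+r_n\mathbb Z$ meets $[a,a+\eta_n]$ is $\eta_n/r_n$. These events are independent, and their probabilities sum to at least $\frac12\sum\theta_n=\infty$. So infinitely many of them occur almost surely. By Fubini's theorem, one choice of phases has this property for almost every $a$.

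By (11), almost every $v\in\mathcal O$ then has $(\varepsilon_n,r_n/8)$-witnesses for infinitely many $n$. We have $\mu(\varepsilon_n)\le r_n/C_n=o(r_n)$ and $\varepsilon_n=o(\psi(r_n/8))$. Proposition 5.1 gives (i).

*Step 4: proof of (ii).* Give the free centres of level $n$ the phases $ir_n/P_n$, $0\le i<P_n$. The numbers $b$ of level $n$ are then all the multiples of $h_n=r_n/P_n\le2r_n^d$ in $[0,1]$. Fix $\gamma>1/\alpha$ and put $\eta_n=r_n^{\gamma-1}$. Let $W$ be the set of $a\in(0,\frac12)$ that lie in an interval $[b-\eta_n,b]$, $b\in h_n\mathbb Z$, for infinitely many $n$.

We use the mass transference principle of Beresnevich and Velani (2006). Let $0<\sigma<1$, and let $J_i$ be intervals of radii $\tau_i\to0$. If almost every real number lies in infinitely many of the concentric intervals of radii $\tau_i^\sigma$, then $\limsup J_i$ has infinite $\sigma$-dimensional measure in every interval.

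Apply this to the intervals $[b-\eta_n,b]$ with $b\in h_n\mathbb Z$, $|b|\le n$. For $\sigma<d/(\gamma-1)$ and large $n$ we have $(\eta_n/2)^\sigma\ge h_n$, so the hypothesis holds. Hence $\dim W\ge d/(\gamma-1)$. The set of $(a,w)\in\mathcal O$ with $a\in W$ therefore has dimension at least $d-1+d/(\gamma-1)$ (Mattila, 1995, Theorem 8.10).

By (11), each such tilt has $(2r_n^\gamma,r_n/8)$-witnesses for infinitely many $n$. Since $\alpha\gamma>1$, Proposition 5.1 shows that $A_v$ is not $t^\alpha$-stable. Letting $\gamma\downarrow1/\alpha$ gives the lower bound, and Theorem 4.1(iii) gives the upper bound. ■

**Theorem 5.2** *Let $X$ be a closed bounded convex subset of a Banach space $E$.*

*(i) If $X$ is not compact, there is an admissible $f$ such that, for all $v$ near $0$, both $\ell$-(OCP) and the conclusion of Theorem 4.1(i) fail for $A_v$.*

*(ii) If $X$ is compact and infinite-dimensional, there is an admissible $f$ such that, for all $v$ near $0$, $A_v$ is not $t^\alpha$-stable for any $\alpha>0$.*

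*Proof.* After a translation, $0\in X$ and $2e\in X$ for some $e\ne0$. Choose $s\in E^*$ with $s(e)=1$, and put

$$z(x)=x-s(x)e,\qquad Z=z(\tfrac12X),\qquad\beta=1+\sup_X|s|,\qquad\kappa=1/\|e\|.$$

Suppose that we have countably many pairs $(z_j,a_j)\in Z\times[-1,1]$ and a constant $\Lambda$ with

$$\sigma_j=\inf_{i\ne j}\|z_i-z_j\|>0,\qquad|a_i-a_j|\le\Lambda\|z_i-z_j\|^2.\tag{12}$$

Take as criteria $2s$, $3s$ and

$$g_j(x)=a_js(x)+\kappa\|z(x)-z_j\|+4\beta^2(\Lambda+1)\frac{\|z(x)-z_j\|^2}{\beta-s(x)}.$$

They are convex. They are uniformly bounded and uniformly Lipschitz on $X$, since $1\le\beta-s\le2\beta$ there.

Choose $y_j\in\frac12X$ with $z(y_j)=z_j$. Both $y_j$ and $x_j=y_j+e$ lie in $X$. Let $\|v\|<\kappa$ and $a=\langle v,e\rangle\in(-1,1)$, and put $R_j=\frac12\min\{1,\sigma_j^2\}$. We claim that

$$a_j\ge a\quad\Longrightarrow\quad x_j\text{ is a }(2\beta(a_j-a),R_j)\text{-witness for }v.\tag{13}$$

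First,

$$(g_j-v)(x)\ge(a_j-a)s(x)-\langle v,z_j\rangle,\tag{14}$$

with equality at $x_j$ and $y_j$. This gives the required approximate minimality.

Next, for $i\ne j$, (12) gives

$$(g_i-v)(x_j)-(g_i-v)(y_j)\ge a_i-a+(\Lambda+1)\|z_i-z_j\|^2\ge\sigma_j^2.$$

For the two linear criteria the corresponding differences exceed $1$.

Suppose that $f_v(x)\in f_v(x_j)+R_jI$. Then every tilted criterion other than $g_j-v$ is strictly larger at $x$ than at $y_j$. The two linear criteria give $|s(x)-s(x_j)|\le2R_j\le1$, so $s(x)\ge s(y_j)$. By (14), $(g_j-v)(x)\ge(g_j-v)(y_j)$. Thus $f_v(x)$ is not efficient, and (13) is proved.

(i) Here $Z$ is not totally bounded. Take a uniformly separated sequence $(z_j)$ in $Z$ and a dense sequence $(a_j)$ in $[-1,1]$. Then (12) holds. By (13), every $v$ with $\|v\|<\kappa$ has $(\varepsilon,R)$-witnesses with $R$ fixed and $\varepsilon$ arbitrarily small. Apply Proposition 5.1.

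(ii) We use a Cantor construction in the spirit of Whitney (1935). The set $Z$ is compact, convex and infinite-dimensional. By Riesz's lemma, its span contains unit vectors $w_0,w_1,\dots$ at mutual distances at least $\frac12$.

For each $m$ there are $c(m)\in Z$ and $\tau(m)>0$ such that $c(m)+\tau w_k\in Z$ for $k<m$ and $0\le\tau\le\tau(m)$. To see this, write a small positive multiple of $w_k$ as $p_k-q_k$ with $p_k,q_k\in Z$, and let $c(m)$ be the mean of $q_0,\dots,q_{m-1}$.

Put $\tau_0=\tau(100)$. Choose integers $m_n\ge100$ tending to infinity so slowly that $\tau_05^{-n}\le\tau(m_n)$. For each finite word $j=(k_1,\dots,k_n)$ with $0\le k_i<m_i$, put

$$z_j=\sum_{i\ge1}2^{-i}c(m_i)+\tau_0\sum_{i\le n}10^{-i}w_{k_i}\in Z,\qquad a_j=1-2\sum_{i\le n}\frac{k_i}{m_1\cdots m_i}.$$

Suppose that two words $j,j'$ first differ at place $n$, where one of them may already have ended. Then

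$$\|z_j-z_{j'}\|\ge\tau_010^{-n}\big(\tfrac12-\tfrac29\big)\ge\tfrac14\tau_010^{-n},\qquad|a_j-a_{j'}|\le2\cdot100^{1-n}.$$

So (12) holds, and $R_j\ge c_0100^{-n}$ for words of length $n$, with a constant $c_0>0$.

For each $a\in(-1,1)$ and each $n$, some word of length $n$ satisfies $0\le a_j-a\le2/(m_1\cdots m_n)$. By (13), there are $(\varepsilon_n,c_0100^{-n})$-witnesses with $\varepsilon_n=4\beta/(m_1\cdots m_n)$. Since $m_n\to\infty$, we have $\varepsilon_n^\alpha=o(100^{-n})$ for every $\alpha>0$. Proposition 5.1 completes the proof. ■

## 6. Conclusions

For convex order-Lipschitz objectives on compact sets, order-containment is generic under tilts, whatever the ordering cone. With $d\ge2$ variables and values in an infinite-dimensional Banach lattice, the moduli valid for every such problem and almost every tilt are exactly those with $1/\mu\in L^{d+1}(0,1)$. For example, $t^{1/(d+1)}(\log\frac1t)^\beta$ is valid if and only if $\beta>1/(d+1)$. In particular, the linear rate assumed by Bednarczuk (2003) can fail for almost every tilt in an open set.

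We have not determined the exact generic modulus for $d=1$, for a fixed finite-dimensional cone, or for a given infinite-dimensional compact feasible set.
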